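\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tdp}{\tau_{\rm dp}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\hv}{\widehat{v}}

\title{A Direct Proof of Posterior Contraction under Early Stopping\\ for Bayesian Semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tienstra and Hastermann on posterior contraction for semilinear PDEs, where the scale of a Gaussian prior is chosen by the discrepancy principle. The theorem assumes a contraction rate for a linearised problem and transfers it to the original parameter. We prove it in full. We also prove a rate for the linearised problem, a step that previously rested on oracle inequalities for early stopping. The main tool is a deterministic comparison of the stopped posterior with the posterior at one later scale. The rest follows from Banach's fixed point theorem and the inequalities of Markov and Chebyshev. The linear rate stated by Tienstra and Hastermann fails for some of the parameter values they allow, and our bound implies it for all the others.
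\end{abstract}

\section{Introduction}\label{sec:intro}

The accuracy of a Bayesian method for recovering a parameter of a partial differential equation depends on the scale of the prior, and the best scale depends on the unknown smoothness of the truth. Tienstra and Hastermann \cite{TH} choose the scale from the data by early stopping. They consider a semilinear equation on a bounded domain $\mathcal{O}\subset\mathbb{R}^d$,
\begin{equation}\label{eq:pde}
  \LL u = C(u;f),
\end{equation}
with homogeneous boundary conditions. Here $\LL$ is linear and elliptic, and the known source and boundary data have been absorbed into the non-linearity $C$. The purpose of this paper is to simplify the proof of their main result, \cite[Theorem 3.1]{TH}, together with the results on which it depends.

\begin{example}[Stationary Schr\"odinger equation]\label{ex:schro}
Let $-\Delta w+fw=h$ in $\mathcal{O}$, and let $\tilde g$ be the harmonic function with the same boundary values as $w$. Then $u=w-\tilde g$ solves \eqref{eq:pde} with $\LL=-\Delta$ and $C(u;f)=h-f(u+\tilde g)$.
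\end{example}

\subsection{Statistical Model and Bayesian Approach}

Let $(u_0,f_0)$ be the true solution of \eqref{eq:pde}, and put $v_0=\LL u_0$ and $\K=\LL^{-1}$. We observe
\begin{equation}\label{eq:obs}
  Y=u_0+n^{-1/2}\Xi=\K v_0+n^{-1/2}\Xi,
\end{equation}
where $\Xi$ is Gaussian white noise. This is a linear inverse problem for $v_0$, with some degree of ill-posedness $p$. The first $D$ coefficients of $v$ receive a Gaussian prior of regularity $\alpha$ and scale $\tau$. The scale is increased until the squared residual falls to a threshold $\kappa$, and the resulting posterior is denoted by $\tPi_n$. A solution map $e\colon v\mapsto f$ turns it into a posterior $\Pi_n$ for $f$. Section~\ref{sec:background} gives the precise definitions.

In \cite{TH} the truth lies in the Sobolev class $H^s_d$, and
\begin{equation}\label{eq:setting}
  s=\beta+\alpha+d/2,\qquad 0<\beta\le 2\alpha+2p+d,\qquad D\asymp n^{1/(2p+d)},\qquad \kappa\asymp D/n .
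\end{equation}
Their theorem supposes that \cite[Lemma 3.2]{TH} holds, that is, for every $M_n\to\infty$,
\begin{equation}\label{eq:H}
  \tPi_n\bigl(\|v-v_0\|^2\ge M_n\epsilon_n\bigr)\xrightarrow{P}0,
  \qquad \epsilon_n=n^{-2\beta/(2\beta+2\alpha+2p+1+d)} . \tag{H}
\end{equation}
It draws two conclusions. If $e$ has modulus of continuity $\omega_n$, then applying $\omega_n$ to the rate for $v$ gives a rate for $f$. If the non-linearity is differentiable in $u$, then $f$ has the same rate as $v$.

\subsection{Main Contributions and Outline}

\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item We prove both conclusions, for an arbitrary rate in the linear problem (Theorem~\ref{thm:main}). A single fixed point estimate gives the uniqueness, the continuity and the modulus of the solution map. Differentiability is needed only at the true solution.

\item We prove an explicit rate $\delta_n$ for $\tPi_n$, valid for every $D$, $\kappa$ and $s$ (Lemma~\ref{lem:linear}). The proof computes means and variances at one deterministic scale and needs no lower bound on the stopping time.

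\item We show that the simplification loses nothing. The statement \eqref{eq:H} is not true throughout \eqref{eq:setting}, so the theorem of \cite{TH} has to be read with \eqref{eq:H} as a hypothesis (Example~\ref{ex:counter}). For every $(\alpha,\beta,p,d)$ for which \cite[Lemma 3.2]{TH} is true, it follows from our rate (Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:results} contains the proof, and Section~\ref{sec:examples} gives examples. We conclude in Section~\ref{sec:conclusion}. Appendix~\ref{sec:appendix} establishes (R3) and is not used in the proof of the theorem.

\subsection{Previous Work}

The linearisation, and the transfer of rates through a Lipschitz solution map, are due to Koers, Szab\'o and van der Vaart \cite{KSV}. The extension to general moduli is due to \cite{TH}, and our last step is their argument. In \cite{TH} the solution map comes from the implicit function theorem of Hildebrandt and Graves \cite{HG}. We use instead the classical contraction argument behind that theorem.

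The longest part of the existing proof concerns the linear problem. There \cite{TH} quotes Tienstra \cite{T}, who reparametrises the model and applies an oracle inequality of Blanchard, Hoffmann and Rei\ss{} \cite{BHR}. That inequality covers general spectral filters and says more than is needed here. Its proof controls the stopping time from both sides by maximal and exponential inequalities, transfers bias and variance separately from the prediction norm to the strong norm, and compares three oracle times.

Lemma~\ref{lem:compare} replaces these steps. Its first inequality, and our formula for the variance of the residual, come from the proof of \cite[Proposition 2.1]{BHR}. Splitting the error at a frequency is a form of the interpolation argument for the deterministic discrepancy principle \cite[Section 4.3]{EHN}. The estimates at a fixed scale are standard, see \cite{KVZ}. What we add is the one-sided comparison with a later scale, which bounds the error of the mean and the posterior spread together.

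The obstructions in the appendix are also known in other settings. They are the saturation of the discrepancy principle \cite{G} and the fluctuations of order $\sqrt D/n$ of the residual \cite{BHR2}. Indeed, Theorem 2.1 in the February 2025 version of \cite{T} has a condition involving $\sqrt D$ that is absent from \cite[Lemma 3.2]{TH}.

\subsection{Notation}

We write $V=L^2(\mathcal{O})$, with norm $\|\cdot\|$, and $B_r(x)$ for an open ball. In the basis of Section~\ref{subsec:stopping}, $H^s_d$ is the space of those $v$ with $\|v\|_{H^s_d}^2=\sum_i i^{2s/d}v_i^2<\infty$. We put $x\wedge y=\min(x,y)$ and $x^\pm=\max(\pm x,0)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model and the truth. The symbols $P$ and $\E$ refer to the law of \eqref{eq:obs}.

A \emph{modulus} is a non-decreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. A posterior \emph{contracts to $x_0$ at rate $\rho_n$} if its mass on $\{\|x-x_0\|>M_n\rho_n\}$ tends to zero in probability for every $M_n\to\infty$.

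\section{Background Theory}\label{sec:background}

\subsection{Semilinear Elliptic Equations}

The state space $U$ and the parameter space $\F$ are closed subspaces of $H^{2m}(\mathcal{O})$ and $H^l(\mathcal{O})$, so that $\|f\|\le\|f\|_\F$. The operator $\LL\colon U\to V$ is an isomorphism, and its inverse $\K$ is compact and self-adjoint on $V$. The map $C\colon U\times\F\to V$ is obtained by applying a function $c$ pointwise to $u$, $f$ and their derivatives. We use only the following properties of $C$.

\begin{assumption}\label{ass:C}
There are $r>0$, $\theta\in(0,1)$ and an isomorphism $A\colon\F\to V$ such that
\begin{equation}\label{eq:C3}
  \|C(u;f_1)-C(u;f_2)-A(f_1-f_2)\|\le\frac{\theta}{\|A^{-1}\|}\,\|f_1-f_2\|_\F
\end{equation}
for $u\in B_r(u_0)$ and $f_1,f_2\in B_r(f_0)$. For each $f\in B_r(f_0)$, the map $C(\cdot\,;f)$ is continuous on $B_r(u_0)$.
\end{assumption}

\begin{remark}\label{rem:nemytskii}
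This follows from the standing conditions \cite[Assumption 2.1]{TH}. Inequality \eqref{eq:C3} is their (C3). For fixed $f$, and $u,w$ in a bounded subset of $H^{2m}$, their (C2) bounds $|C(u;f)-C(w;f)|$ pointwise by a multiple of
\[
  \omega_0\Bigl(\sum_{a\in A_{\rm loc}}|\partial^a(u-w)|\Bigr)
  +\sum_{a\in A_{\rm glob}}\bigl(|\partial^au|+|\partial^aw|\bigr)^{q_a-\gamma_a}|\partial^a(u-w)|^{\gamma_a}.
\]
Here $\omega_0$ is a modulus and $0<\gamma_a\le1\le q_a$. The finite index sets and the exponents are such that, by Sobolev embedding, $\partial^a$ maps $H^{2m}$ boundedly into $L^\infty$ for $a\in A_{\rm loc}$ and into $L^{2q_a}$ for $a\in A_{\rm glob}$. Take the supremum in the first term and apply H\"older's inequality to the others. For some constant $c_1$ this gives
\begin{equation}\label{eq:nemytskii}
  \|C(u;f)-C(w;f)\|\lesssim\omega_0\bigl(c_1\|u-w\|_{H^{2m}}\bigr)+\sum_{a\in A_{\rm glob}}\|u-w\|_{H^{2m}}^{\gamma_a},
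\end{equation}
and hence the required continuity.
\end{remark}

\subsection{Linearisation}

In terms of $v=\LL u$, equation \eqref{eq:pde} reads $v=C(\K v;f)$. A \emph{solution map} is a Borel map $e\colon V\to L^2(\mathcal{O})$ such that $e(\LL u)=f$ for all solutions $(u,f)$ of \eqref{eq:pde} in some neighbourhood of $(u_0,f_0)$ in $U\times\F$. In particular $e(v_0)=f_0$. As in \cite[Section 2]{KSV} and \cite[Remark 2.3]{TH}, the posterior for $f$ is the image measure
\[
  \Pi_n=\tPi_n\circ e^{-1}.
\]

\subsection{Early Stopping}\label{subsec:stopping}

Let $(\phi_i)$ be an orthonormal basis of $V$ with $\K\phi_i=\sigma_i\phi_i$ and $\sigma_i>0$. In this basis \eqref{eq:obs} becomes
\[
  Y_i=\sigma_iv_{0,i}+n^{-1/2}\xi_i,\qquad \xi_i\overset{\rm i.i.d.}{\sim}\mathcal{N}(0,1).
\]
As in \cite[Remark 5.1 and Section 6]{TH}, inference takes place in the first $D=D(n)\ge1$ coordinates. Under the prior these are independent with $v_i\sim\mathcal{N}(0,\tau^2\lambda_i)$, and the other coordinates are zero. Under the posterior $\tPi_{n,\tau}$ the coordinates are again independent, with
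\begin{equation}\label{eq:posterior}
  v_i\sim\mathcal{N}\Bigl(\hv_{\tau,i},\frac{g_i(\tau)}{n\sigma_i^2}\Bigr),\qquad
  \hv_{\tau,i}=\frac{g_i(\tau)Y_i}{\sigma_i},\qquad
  g_i(\tau)=\frac{n\tau^2\lambda_i\sigma_i^2}{1+n\tau^2\lambda_i\sigma_i^2}\,\mathbf{1}_{i\le D}.
\end{equation}
These formulas extend by continuity to $\tau\in[0,\infty]$. For a threshold $\kappa=\kappa(n)>0$, the residual and the stopping time are
\[
  R_\tau=\sum_{i\le D}(Y_i-\sigma_i\hv_{\tau,i})^2=\sum_{i\le D}(1-g_i(\tau))^2Y_i^2,\qquad
  \tdp=\inf\{\tau>0:R_\tau\le\kappa\}.
\]
The residual is continuous and non-increasing in $\tau$, with $R_\infty=0$. Hence $\tdp<\infty$ and $R_{\tdp}\le\kappa$. The stopped posterior is $\tPi_n=\tPi_{n,\tdp}$.

\section{General Theoretical Results}\label{sec:results}

We first construct the solution map, then bound the error in the linear problem, and finally combine the two. Under Assumption~\ref{ass:C} we write $\Lambda=\|A^{-1}\|/(1-\theta)$.

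\begin{lemma}[Solution map]\label{lem:map}
Under Assumption~\ref{ass:C} a solution map exists. Every solution map satisfies, for all $v$ in some ball around $v_0$,
\begin{equation}\label{eq:stability}
  \|e(v)-f_0\|_\F\le\Lambda\bigl(\|v-v_0\|+\|C(\K v;f_0)-C(u_0;f_0)\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $v$ near $v_0$, the map $\Phi_v(f)=f+A^{-1}(v-C(\K v;f))$ is $\theta$-Lipschitz on $B_r(f_0)$ by \eqref{eq:C3}. Moreover $\Phi_v(f_0)\to f_0$ as $v\to v_0$. So for $v$ in a small ball $B$ around $v_0$, it maps the closed ball of radius $r/2$ around $f_0$ into itself, and it has a fixed point $\psi(v)$ there by Banach's theorem. For any $f\in B_r(f_0)$ we have $\|\psi(v)-f\|_\F\le\theta\|\psi(v)-f\|_\F+\|\Phi_v(f)-f\|_\F$, and therefore
\begin{equation}\label{eq:fixed}
  \|\psi(v)-f\|_\F\le\Lambda\,\|v-C(\K v;f)\| .
\end{equation}
Thus $\psi(v)$ is the only solution of $v=C(\K v;f)$ in $B_r(f_0)$. Taking $f=\psi(w)$ and letting $v\to w$ shows that $\psi$ is continuous. Hence $\psi$, extended by zero outside $B$, is a solution map.

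Every solution map agrees with $\psi$ near $v_0$, because the solution $(\K v,\psi(v))$ tends to $(u_0,f_0)$ as $v\to v_0$. Since $v_0=C(u_0;f_0)$, taking $f=f_0$ in \eqref{eq:fixed} gives \eqref{eq:stability}.
\end{proof}

For the linear problem we keep the decay conditions of \cite[Assumption 3.2]{TH} and drop the restrictions \eqref{eq:setting}.

\begin{assumption}\label{ass:linear}
For some $p,\alpha,s>0$ we have $\sigma_i\asymp i^{-p/d}$, $\lambda_i\asymp i^{-1-2\alpha/d}$ and $v_0\in H^s_d$.
\end{assumption}

The condition $(\lambda_i^{-1/2}v_{0,i})_i\in H^\beta_d$ of \cite{TH} is the case $s=\beta+\alpha+d/2$. The quantity to be bounded is the posterior risk
\[
  Q_\tau=\int\|v-v_0\|^2\,d\tPi_{n,\tau}(v)=\|\hv_\tau-v_0\|^2+\frac1n\sum_i g_i(\tau)\sigma_i^{-2}.
\]
The next lemma holds for every realisation of the data.

\begin{lemma}[Comparison with a later scale]\label{lem:compare}
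Under Assumption~\ref{ass:linear}, for every $T\in(0,\infty]$ with $R_T\le\kappa$,
\[
  Q_{\tdp}\lesssim Q_T+(\kappa-R_T)^{s/(s+p)} .
\]
\end{lemma}

\begin{proof}
Write $\tau=\tdp$. Then $\tau\le T$, so $g_i(\tau)\le g_i(T)$, and the variance term of $Q_\tau$ is at most that of $Q_T$. For the means, the inequality $(x-y)^2\le x^2-y^2$ with $x=1-g_i(\tau)\ge y=1-g_i(T)\ge0$ gives
\begin{equation}\label{eq:low}
  \sum_i\sigma_i^2(\hv_{\tau,i}-\hv_{T,i})^2\le R_\tau-R_T\le\kappa-R_T .
\end{equation}
Also, $\hv_{\tau,i}$ lies between $0$ and $\hv_{T,i}$, so
\begin{equation}\label{eq:high}
  (\hv_{\tau,i}-v_{0,i})^2\le(\hv_{T,i}-v_{0,i})^2+v_{0,i}^2 .
\end{equation}
Fix a real $j>0$. Use the triangle inequality and \eqref{eq:low} for the coordinates $i\le j$, and use \eqref{eq:high} for $i>j$. This gives
\[
  \|\hv_\tau-v_0\|^2\lesssim\|\hv_T-v_0\|^2+j^{2p/d}(\kappa-R_T)+j^{-2s/d}\|v_0\|_{H^s_d}^2 .
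\]
Now take the infimum over $j$.
\end{proof}

It remains to choose one deterministic $T$. Put $z=n\kappa-D$ and $\bar s=s\wedge(2\alpha+p+d)$, and define
\begin{equation}\label{eq:rate}
  k_n=D\wedge\max\bigl\{n^{d/(2\bar s+2p+d)},\sqrt D,\,z^-\bigr\},\qquad
  \delta_n^2=\frac{k_n^{1+2p/d}}{n}+D^{-2s/d}+\Bigl(\frac{z^+}{n}\Bigr)^{s/(s+p)} .
\end{equation}
The three terms are the cost of fitting $k_n$ coordinates, of truncating at $D$, and of using a threshold above the noise level $D/n$.

\begin{lemma}[Contraction in the linear problem]\label{lem:linear}
Under Assumption~\ref{ass:linear}, the posterior $\tPi_n$ contracts to $v_0$ at rate $\delta_n$.
\end{lemma}

\begin{proof}
By Markov's inequality under $\tPi_n$, it suffices to show that $Q_{\tdp}=O_P(\delta_n^2)$.

\emph{A fixed scale.} Let $b=1+2(\alpha+p)/d$. For real $k\in[1,D]$, put $T_k=(k^b/n)^{1/2}$ and $g_i=g_i(T_k)$. Since $nT_k^2\lambda_i\sigma_i^2\asymp(k/i)^b$,
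\begin{equation}\label{eq:filter}
  g_i\asymp1\wedge(k/i)^b\quad(i\le D),\qquad 1-g_i\asymp1\wedge(i/k)^b\quad(i\ge1).
\end{equation}
Consequently, uniformly in $k$,
\begin{equation}\label{eq:sums}
\begin{gathered}
  \sum_ig_i\asymp k,\qquad \sum_ig_i\sigma_i^{-2}\lesssim k^{1+2p/d},\\
  \sum_i(1-g_i)^2v_{0,i}^2\lesssim k^{-2\bar s/d},\qquad
  W:=n\sum_{i\le D}(1-g_i)^2\sigma_i^2v_{0,i}^2\lesssim nk^{-2(\bar s+p)/d}.
\end{gathered}
\end{equation}
The first line uses $b>1+2p/d$. The second uses $1\wedge x^b\le x^a$ for $0\le a\le b$, with $a=\bar s/d$ and $a=(\bar s+p)/d$.

\emph{Choice of $T$.} Let $L\ge2$ be large, and let all implied constants be independent of $L$. We claim that there is a deterministic $T$ such that
\begin{equation}\label{eq:goal}
  \E Q_T\lesssim L^{1+2p/d}\delta_n^2,\qquad\text{and}\qquad
  0\le n(\kappa-R_T)\lesssim z^++Lk_n\ \text{ with probability }1-O(L^{-2}).
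\end{equation}
If $Lk_n>D$, take $T=\infty$. Then $\E Q_T\lesssim D^{1+2p/d}/n+D^{-2s/d}$ and $n(\kappa-R_T)=n\kappa=z+D$, which proves the claim.

If $Lk_n\le D$, take $T=T_k$ with $k=Lk_n$. Now $k_n<D$, so $k_n$ equals the maximum in \eqref{eq:rate}, and
\begin{equation}\label{eq:kn}
  k_n^{-2\bar s/d}\le k_n^{1+2p/d}/n,\qquad D\le k_n^2,\qquad z\ge-k_n .
\end{equation}
Thus \eqref{eq:sums} gives $\E Q_T\lesssim k^{-2\bar s/d}+k^{1+2p/d}/n\lesssim L^{1+2p/d}\delta_n^2$ and $W\lesssim k_n$. The variables $nY_i^2$ are independent, with mean $1+n\sigma_i^2v_{0,i}^2$ and variance $2+4n\sigma_i^2v_{0,i}^2$. So for large $L$, the variable $X=D-nR_T$ satisfies
\[
  \E X=\sum_i(2g_i-g_i^2)-W\asymp Lk_n,\qquad \operatorname{Var}X\le2D+4W\lesssim k_n^2 .
\]
By Chebyshev's inequality, $k_n\le X\lesssim Lk_n$ with probability $1-O(L^{-2})$. Since $n(\kappa-R_T)=z+X$, the claim follows.

\emph{Conclusion.} The number $(k_n/n)^{s/(s+p)}$ is a weighted geometric mean of $k_n^{1+2p/d}/n$ and $k_n^{-2s/d}$. Either $k_n=D$ or \eqref{eq:kn} holds, so
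\begin{equation}\label{eq:mean}
  (k_n/n)^{s/(s+p)}\le k_n^{1+2p/d}/n+D^{-2s/d} .
\end{equation}
Insert \eqref{eq:goal} and \eqref{eq:mean} into Lemma~\ref{lem:compare}, and apply Markov's inequality to $Q_T$. We obtain $Q_{\tdp}\lesssim L^{3+2p/d}\delta_n^2$ with probability $1-O(L^{-2})$. As $L$ is arbitrarily large, $Q_{\tdp}=O_P(\delta_n^2)$.
\end{proof}

The following is \cite[Assumption 3.1]{TH}.

\begin{assumption}[Modulus of the solution map]\label{ass:modulus}
There are Borel sets $V_n\subseteq V$ with $\tPi_n(V_n)\xrightarrow{P}1$, and moduli $\omega_n$, such that $\|e(v)-f_0\|\le\omega_n(\|v-v_0\|)$ for all $v\in V_n$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $e$ be a solution map, and let $\tPi_n$ contract to $v_0$ at a rate $0<\rho_n\to0$. Under \eqref{eq:H} one may take $\rho_n=\epsilon_n^{1/2}$. Under Assumption~\ref{ass:linear} one may take any null sequence $\rho_n\gtrsim\delta_n$.
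\begin{enumerate}[label=(\alph*)]
\item If Assumption~\ref{ass:modulus} holds, then for every $M_n\to\infty$,
\[
  \Pi_n\bigl(\|f-f_0\|>\omega_n(M_n\rho_n)\bigr)\xrightarrow{P}0 .
\]
For concave $\omega_n$, the posterior $\Pi_n$ contracts to $f_0$ at rate $\omega_n(\rho_n)$.

\item Assumption~\ref{ass:C} implies Assumption~\ref{ass:modulus}, with $V_n$ a fixed ball and
\[
  \omega_n(t)=\Lambda\bigl(t+\omega_C(\|\K\|_{V\to U}\,t)\bigr).
\]
Here $\omega_C$ is any modulus with $\|C(u;f_0)-C(u_0;f_0)\|\le\omega_C(\|u-u_0\|_U)$ for $u$ near $u_0$.

\item If Assumption~\ref{ass:C} holds and $C(\cdot\,;f_0)$ is Fr\'echet differentiable at $u_0$, then $\Pi_n$ contracts to $f_0$ at rate $\rho_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The choice $\rho_n\gtrsim\delta_n$ is justified by Lemma~\ref{lem:linear}.

(a) Since $\omega_n$ is non-decreasing, the probability in question is at most
\[
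  \tPi_n(V_n^c)+\tPi_n(\|v-v_0\|>M_n\rho_n),
\]
which tends to zero in probability. For concave $\omega_n$ and $M_n\ge1$ we have $\omega_n(M_n\rho_n)\le M_n\omega_n(\rho_n)$.

(b) A modulus $\omega_C$ exists by continuity, and \eqref{eq:stability} gives the required bound on a ball around $v_0$. The posterior mass of this ball tends to one because $\rho_n\to0$.

(c) Differentiability at $u_0$ allows a linear $\omega_C$. Then $\omega_n$ in (b) is linear and independent of $n$, and (a) applies.
\end{proof}

\begin{remark}
Parts (a) and (c) are the two assertions of \cite[Theorem 3.1]{TH}. Three conventions should be kept in mind when comparing the statements.
\begin{enumerate}[label=(\roman*)]
\item In \cite{TH} the symbol $\epsilon_n$ denotes both a rate for the norm and, in \eqref{eq:H}, a rate for its square. Since $\rho_n$ is arbitrary, Theorem~\ref{thm:main} covers either convention.
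\item Concavity enters (a) exactly as in \cite[Proposition 3.1]{TH}. It is unnecessary when $\delta_n=o(\rho_n)$, as one sees by applying (a) to the rate $\delta_n$ with $M_n=\rho_n/\delta_n$.
\item Differentiability of the non-linearity is meant in the Fr\'echet sense, as in \cite[Lemma 5.1]{TH}. The proof only needs a linear $\omega_C$. Pointwise Lipschitz conditions on $c$ also provide one, through \eqref{eq:nemytskii} with $\omega_0(t)=t$ and $\gamma_a=1$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Schr\"odinger and Allen--Cahn Equations}

Let $d\le3$, let $\mathcal{O}$ be smooth, and take $\LL=-\Delta$, $\F=L^2(\mathcal{O})$ and $U=H^2\cap H^1_0$. Then $U$ embeds into $L^\infty$, and $p=2$ by Weyl's law.

In Example~\ref{ex:schro}, suppose that $\tilde g\in H^2$ and $\inf(u_0+\tilde g)>0$. With $Af=-(u_0+\tilde g)f$, the left side of \eqref{eq:C3} is at most $\|u-u_0\|_\infty\|f_1-f_2\|$, so \eqref{eq:C3} holds for small $r$. For the Allen--Cahn equation, $C(u;f)=f+u-u^3$, and \eqref{eq:C3} holds with $A$ the identity. In both cases $C(\cdot\,;f)$ is a continuous polynomial map from $U$ to $V$, so Theorem~\ref{thm:main}(c) applies.

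\subsection{Explicit Rates}

Let $\kappa=D/n$, so that $z=0$. If $D\asymp n^{d/(2p+d)}$, then \eqref{eq:rate} gives
\[
  \delta_n^2\asymp n^{-2s/(2s+2p+d)}+n^{-1/2}.
\]
For $0<s\le p+d/2$ this is the squared minimax rate of the linear problem, attained without knowledge of $s$. When $d=1$, this choice of $D$ is the one in \eqref{eq:setting}, and \eqref{eq:H} follows for $\beta\le\alpha+p+1$. By Proposition~\ref{prop:sharp}, this range cannot be enlarged.

Next let $d\in\{2,3\}$, $p=2$ and $\alpha\ge1$, with $s$, $\beta$ and $D$ as in \eqref{eq:setting}. Then $\epsilon_n\ge n^{-2/3}$, and
\[
  k_n^{1+2p/d}/n\lesssim n^{-2s/(2s+2p+d)}+n^{-2/3}\lesssim\epsilon_n,\qquad
  D^{-2s/d}\lesssim n^{-(2\beta+4)/21}\le n^{-2\beta/(2\beta+9)}\le\epsilon_n .
\]
So here \eqref{eq:H} holds for the whole range of $\beta$.

\section{Conclusion}\label{sec:conclusion}

The stopped posterior is controlled by any later one. Its low frequencies are close to those of the later posterior because the residuals are close, and its high frequencies are shrunk further towards zero. One application of Chebyshev's inequality supplies a suitable later scale, and one fixed point estimate carries the rate over to $f$. This proves the contraction theorem of \cite{TH}, together with its linear input for all parameter values at which that input is valid. We have not considered the separate results of \cite{TH} on the coverage of credible sets.

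\appendix
\section{The Range of Validity of (H)}\label{sec:appendix}

Throughout this appendix, Assumption~\ref{ass:linear} and \eqref{eq:setting} are in force, and $b$ and $T_k$ are as in the proof of Lemma~\ref{lem:linear}.

We begin with a lower bound on the posterior spread. Let $k\le D$ and $k\to\infty$. If $R_{T_k}>\kappa$, then $\tdp\ge T_k$. By \eqref{eq:posterior} and \eqref{eq:filter}, the coordinates $k/2<i\le k$ then have posterior variance $\gtrsim k^{2p/d}/n$. A normal variable is at least half a standard deviation away from any given point with probability greater than $1/2$. By independence and Chebyshev's inequality, at least $k/8$ of these coordinates are that far from $v_{0,i}$ with posterior probability $1-O(1/k)$. Hence, for some constant $c_*>0$,
\begin{equation}\label{eq:spread}
  R_{T_k}>\kappa\quad\Longrightarrow\quad\tPi_n\bigl(\|v-v_0\|^2\ge c_*k^{1+2p/d}/n\bigr)\ge1-O(1/k).
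\end{equation}

\begin{example}[Failure for every threshold]\label{ex:counter}
Consider $-u''=f$ on $(0,1)$ with Dirichlet conditions, so that $d=1$, $p=2$ and $f=v$. Take $\alpha=1/10$, $\beta=5$ and $v_0=\phi_1$. Then $b=26/5$, and every threshold allowed by \eqref{eq:setting} satisfies $\kappa\asymp n^{-4/5}$. For $k=\eta n^{1/13}$, with probability tending to one,
\[
  R_{T_k}\ge(1-g_1)^2Y_1^2\gtrsim k^{-2b}=\eta^{-2b}n^{-4/5}.
\]
So $R_{T_k}>\kappa$ if the constant $\eta$ is small. By \eqref{eq:spread}, the posterior concentrates where $\|f-f_0\|^2\gtrsim n^{-8/13}$. But $\epsilon_n=n^{-50/81}=o(n^{-8/13})$. Thus \eqref{eq:H} fails, and so does the corresponding statement for $f$.
\end{example}

\begin{proposition}\label{prop:sharp}
Fix $\alpha,\beta,p,d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $n\kappa\le D+c_0\sqrt D$ for a constant $c_0\ge0$. Then \eqref{eq:H} holds for all $v_0\in H^s_d$ if and only if $\delta_n^2\lesssim\epsilon_n$.
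\item The statement \eqref{eq:H} holds for all $v_0\in H^s_d$ and all $\kappa\asymp D/n$ if and only if $\delta_n^2\lesssim\epsilon_n$ for all these thresholds.
\end{enumerate}
\end{proposition}

Part (ii) concerns \cite[Lemma 3.2]{TH} as stated. Part (i) covers each of the thresholds proposed in \cite[Section 6]{TH}. For an individual larger threshold we claim only the upper bound of Lemma~\ref{lem:linear}.

\begin{proof}
In both parts, sufficiency is Lemma~\ref{lem:linear}. For necessity in (i), assume \eqref{eq:H} for all $v_0\in H^s_d$. We bound the three terms of $\delta_n^2$ in turn.

\emph{First term.} Take $v_0=\phi_1$. Put $k'=D\wedge\max\{n^{1/(2b+1)},\sqrt D,z^-\}$ and $k=\eta k'$, for a constant $\eta\in(0,1)$. With $g_i=g_i(T_k)$,
\[
  nR_{T_k}\ge n(1-g_1)^2Y_1^2+\sum_{i=2}^D\xi_i^2-2\sum_{i\le D}g_i\xi_i^2 .
\]
By \eqref{eq:filter}, \eqref{eq:sums} and Chebyshev's inequality, with probability tending to one we have $n(1-g_1)^2Y_1^2\ge c_1n(k')^{-2b}$ and $2\sum_i g_i\xi_i^2\le c_2k$. Here $c_1,c_2>0$ do not depend on $\eta$. By the central limit theorem, $\sum_{i=2}^D\xi_i^2\ge D+(c_0+1)\sqrt D$ with probability tending to a positive limit. Since $z\le c_0\sqrt D-z^-$, on the intersection of these events
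\[
  n(R_{T_k}-\kappa)\ge c_1n(k')^{-2b}+\sqrt D+z^--c_2\eta k' .
\]
By the definition of $k'$, either $k'\le n(k')^{-2b}$ or $k'\le\sqrt D+z^-$. So the right side is positive for small $\eta$, and \eqref{eq:spread} together with \eqref{eq:H} forces $(k')^{1+2p/d}/n\lesssim\epsilon_n$. Since $k_n\le\max\{k',n^{d/(2s+2p+d)}\}$ and $n^{-2s/(2s+2p+d)}\le\epsilon_n$, we obtain $k_n^{1+2p/d}/n\lesssim\epsilon_n$.

\emph{Second term.} For $s'>s$ take $v_{0,i}=i^{-1/2-s'/d}$. Every posterior draw satisfies $\|v-v_0\|^2\ge\sum_{i>D}v_{0,i}^2\asymp D^{-2s'/d}$, so $D^{-2s'/d}\lesssim\epsilon_n$. Both sides are of the order of a power of $n$. Comparing exponents and letting $s'\downarrow s$ gives $D^{-2s/d}\lesssim\epsilon_n$.

\emph{Third term.} Since $z^+\le c_0\sqrt D\le c_0k_n$, inequality \eqref{eq:mean} bounds this term by a multiple of the sum of the other two.

For necessity in (ii), apply (i) to $\kappa=D/(2n)$, for which $k_n\ge D/2$. This gives $D^{1+2p/d}/n+D^{-2s/d}\lesssim\epsilon_n$. The left side dominates $\delta_n^2$ for every $\kappa\asymp D/n$, because $k_n\le D$, $z^+\lesssim D$, and $(D/n)^{s/(s+p)}$ is a weighted geometric mean of its two terms.
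\end{proof}

\end{document}
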